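\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nearly Instance-Optimal Sample Complexity in\\
Incentivized Exploration with Correlated Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed bandits in which every recommendation must be \emph{Bayesian incentive compatible}, and ask how many rounds it takes to sample each arm $n$ times. \citet{ss} determine this number up to a polynomial for independent priors, and they leave correlated priors open. We determine it up to logarithmic factors for each individual prior, correlated or not, provided that no arm equals a mixture of the others plus a constant. The answer is a formula in the optimal values of discounted bandit problems that have no incentive constraints. It is attained by ASE, an algorithm that launches optimal discounted policies at random times and gradually lowers their discount rate. We also give a closed-form bound. Starting from a recommendation with incentive margin $d$, $\cO(nK/\rho+\rho^{-2}\log(1/d))$ rounds suffice, where $\rho$ is the margin available under full information. The earlier bound is cubic in $1/\rho$ and needs independence. A lower bound shows that ours is optimal up to a constant factor for small $d$.
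\end{abstract}

\section{Introduction}
Recommendation platforms learn the quality of products, routes, and treatments from the people who try them. A standard model for this process is a multi-armed bandit in which the learner can only recommend an arm, while a new self-interested agent makes the choice in each round \citep{kmp,ch}. Agents comply when the recommendations are \emph{Bayesian incentive compatible} (BIC), meaning that the recommended arm is the best one in expectation given that it was recommended.

Under this requirement, even trying every arm is hard. The number of rounds needed to sample each arm $n$ times is the \emph{sample complexity} $T_n$ of the prior. It is a basic measure of the cost of incentives. It is also the cost of the warm start that Thompson sampling needs in order to be BIC \citep{ss,ksg}.

\begin{table}[t]
\centering\small
\caption{Guarantees for sampling every arm. The margins $d$ and $\rho$ are defined in Section~\ref{sec:margins}. For earlier work, they stand for the analogous prior-dependent constants. Logarithmic factors in $1/\rho$ are omitted.}
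\label{tab:comparison}
\begin{tabular}{lcccc}
\toprule
& \textbf{Priors} & \textbf{In $1/d$} & \textbf{In $1/\rho$} & \textbf{Gap to lower bound}\\
\midrule
\citet{mss} & correlated & linear & --- & ---\\
\citet{ss} & independent & logarithmic & cubic & polynomial, each prior\\
\midrule
\textbf{Theorems~\ref{thm:margin}, \ref{thm:lower}} & correlated & logarithmic & quadratic & constant, worst case\\
\textbf{Theorem~\ref{thm:main}} & correlated & \multicolumn{2}{c}{no baseline needed} & logarithmic, each prior\\
\bottomrule
\end{tabular}
\end{table}

The usual way to explore is to hide a few exploratory rounds among many rounds in which the agent strictly prefers to comply \citep{mss}. If this preference has margin $d$, each sample takes about $1/d$ rounds. The margin typically comes from a rare event, such as a long run of failures of all the favored arms, so $1/d$ can be exponential in $K$.

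For independent priors, \citet{ss} show that exploration compounds over time. Their bound is governed by the margin $\rho$ of a fully informed learner, and it is polynomially related to their lower bound when the prior variances are bounded below. The upper bound is cubic in $1/\rho$ and the lower bound is at most linear. They pose the extension to correlated priors as an open problem. This leaves the following question.
\begin{quote}
\centering
\emph{Which property of a prior, possibly correlated across arms, determines the number of rounds that BIC exploration requires?}
\end{quote}
We identify this property. It is the rate at which the values of certain unconstrained bandit problems decay as the future is discounted more heavily. This rate lower bounds the running time of every BIC algorithm, and \emph{Annealed Staggered Exploration} (ASE) matches it up to logarithmic factors.

\subsection{Original Contribution}
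\begin{itemize}
\item \textbf{Quadratic dependence on $1/\rho$.} For every prior, a recommendation with margin $d$ yields $n$ samples of each arm in $\cO(nK/\rho+\rho^{-2}\log(1/d))$ further rounds. The dependence on $1/\rho$ is nearly linear for priors with bounded density (Theorem~\ref{thm:margin}).
\item \textbf{A characterization for each prior.} We define a quantity $\Lambda_n$ through discounted bandit values and prove that $T_n$ equals $\Lambda_n$ up to logarithmic factors (Theorem~\ref{thm:main}). This is our main result. It assumes no initial margin, and it is new for independent priors as well.
\item \textbf{Matching lower bound.} Both terms of the first bound are necessary, even for independent priors of constant variance (Theorem~\ref{thm:lower}). The worst-case exponent of $1/\rho$ is therefore exactly two.
\end{itemize}
Table~\ref{tab:comparison} places these results next to the earlier ones. They concern the number of rounds, and we make no claim of computational efficiency.

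\subsection{Related Work}
\citet{kmp} find the optimal policy for two arms with deterministic rewards. \citet{mss} treat stochastic rewards through hidden exploration, which we use as the last step of our algorithms. They allow correlation under a strict-margin condition similar to our Assumption~\ref{ass:baseline}. \citet{mssw} explore all explorable actions for general priors, with prior-dependent constants. The closest work is that of \citet{ss}. The exponential growth of the exploration probability and the zero-sum game behind $\rho$ are central ideas of their paper. They explore the arms one at a time and rely on independence, whereas we treat all incentive constraints together.

The distinction between an initial margin and the best attainable one also appears in constrained MDPs. There, \citet{zs} use a baseline with a small margin to learn one with a large margin, and then switch to the latter. The proof of Theorem~\ref{thm:margin} has the same two phases. Their constraints must hold for the true model with high probability, which makes the cost of the first phase linear in $1/d$. Ours hold on average over a prior.

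Appendix~\ref{app:related} covers further work and the origin of the classical tools that we use.

\section{Preliminaries}\label{sec:prelim}
There are $K\geq2$ arms, and $[K]=\{1,\dots,K\}$. A vector of means $\mu\in[0,1]^K$ is drawn once from a known prior. In round $t$, the learner recommends an arm $A_t$ and observes a fresh Bernoulli reward with mean $\mu_{A_t}$. For a distribution $q$ over arms, let $\mu_q=\sum_jq_j\mu_j$. Logarithms are natural unless a base is shown, and $\cO,\Omega,\Theta$ hide only universal constants.

A \emph{recommendation} is a random arm $B$ computed from the observations so far and the learner's randomness. Its \emph{slack} is the array
\[
v(B)_{ij}=\E\bigl[(\mu_i-\mu_j)\ind{B=i}\bigr]\in[-1,1],\qquad i\neq j .
\]
Inequalities between arrays, or between an array and a number, are entrywise. An algorithm is BIC if $v(A_t)\geq0$ for every $t$. The sample complexity $T_n$ is the least $T$ such that some BIC algorithm almost surely samples every arm at least $n$ times in its first $T$ rounds. If there is no such $T$, then $T_n=\infty$.

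We use three facts throughout. First, choosing among recommendations with an independent coin averages their slacks. Second, call $G$ \emph{greedy} for a $\sigma$-algebra $\mathcal F$ if it maximizes $\E[\mu_k\mid\mathcal F]$ over $k$. Conditioning on $\mathcal F$ gives
\begin{equation}\label{eq:greedy}
\E\bigl[(\mu_i-\mu_j)\ind{G=i}\mathbf 1_F\bigr]\geq0\qquad\text{for all }F\in\mathcal F .
\end{equation}
Third, let $c_{ij}=\E[\mu_j-\mu_i]$. The slack of the constant recommendation $i$ equals $-c$ in row $i$ and zero elsewhere. Thus $c$ is the incentive cost of sampling each arm once without looking at the data. Its entries can have either sign.

\subsection{Margins and Discounted Values}\label{sec:margins}
A \emph{baseline with margin $d>0$} is a recommendation $B$ with $v(B)\geq d$. Section~\ref{sec:improving} starts from one, while our main theorem does not need one.
\begin{assumption}[Initial baseline]\label{ass:baseline}
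A known BIC algorithm produces a baseline with margin $d$ after $T_0$ rounds.
\end{assumption}
Let $\Delta_{-i}$ be the set of distributions over $[K]\setminus\{i\}$. We define the \emph{persuasion margin} $\rho$ and the \emph{spread} $\sigma$ by
\[
\rho=\min_{i}\min_{q\in\Delta_{-i}}\E\bigl[(\mu_i-\mu_q)_+\bigr],
\qquad
\sigma^2=\min_{i}\min_{q\in\Delta_{-i}}\Var(\mu_i-\mu_q).
\]
Every baseline has $d\leq\min\{\rho,1/K\}$. We have $\sigma>0$ unless some $\mu_i$ equals a mixture of the other means plus a constant. For independent priors, $\sigma^2\geq\min_i\Var(\mu_i)$.

A \emph{policy} $\pi$ is any randomized bandit algorithm, BIC or not, started with no data. We write $\pi_t$ for its $t$-th arm. For a rate $r>0$, set $\gamma=e^{-r}$ and define the \emph{discounted slack} and the \emph{discounted value} by
\[
v^r(\pi)=(1-\gamma)\sum_{t\geq1}\gamma^{t-1}v(\pi_t),
\qquad
V_r(\lambda)=\max_\pi\ \ip{\lambda}{v^r(\pi)},
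\]
where $\lambda=(\lambda_{ij})_{i\neq j}\geq0$. Equivalently, $V_r(\lambda)$ is the optimal value of a discounted Bayesian bandit problem in which playing arm $i$ earns the \emph{score} $\sum_j\lambda_{ij}(\mu_i-\mu_j)$ and reveals a sample of arm $i$. By \eqref{eq:greedy}, $V_r(\lambda)\geq0$. The discounted slacks of all policies form a compact convex set (Appendix~\ref{app:weights}). The minimax theorem therefore gives, for every array $u$,
\begin{equation}\label{eq:duality}
\text{some policy has } v^r(\pi)\geq u
\quad\Longleftrightarrow\quad
V_r(\lambda)\geq\ip{\lambda}{u}\ \text{ for all }\lambda\geq0 .
\end{equation}

\section{Improving the Margin Dependence of Hidden Exploration}\label{sec:improving}
A learning policy typically has negative slack at first and positive slack later. If it is launched at a random time, an agent cannot tell which stage she is in. With a geometrically increasing launch probability, her incentive is proportional to the discounted slack, up to an exponentially small error. The baseline only has to cover this error.

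\subsection{Staggered Execution}
Algorithm~\ref{alg:stagger} implements this idea. It also allows the discounted slack to be negative where $c$ is, by mixing in constant policies.

\begin{algorithm}[h]
\caption{\textsc{Stagger}$(B,d,\pi,r,\theta)$}\label{alg:stagger}
\small
\begin{algorithmic}[1]
\State $\gamma\gets e^{-r}$ and $S\gets\lceil r^{-1}\log(1/d)\rceil$
\State Select $\pi$ with probability $1/4$, each of the $K$ constant policies with probability $\theta/4$, and nothing otherwise
\State Independently draw $N$ with $\Prob(N=u)=(1-\gamma)\gamma^{u-1}$ for $u\geq1$
\If{a policy was selected and $N\leq S$}
\State Recommend $B$ for $S-N$ rounds, then run that policy from scratch for $N$ rounds
\Else
\State Recommend $B$ for $S$ rounds
\EndIf
\State \Return the last recommended arm if $\pi$ was selected, and $B$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Staggered execution]\label{lem:stagger}
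Let $B$ be a baseline with margin $d$, and let $v^r(\pi)\geq\theta c$ for some $\theta\in[0,1/K]$. Then all $S$ rounds of Algorithm~\ref{alg:stagger} are BIC, and its output $C$ satisfies $v(C)\geq v^r(\pi)/4$.
\end{lemma}
The output is then spent on hidden exploration \citep{mss}, in the following form.
\begin{lemma}[Hidden exploration]\label{lem:hidden}
Given a recommendation $C$ with $v(C)\geq\theta c$ for some $\theta>0$, one can sample every arm $n$ times in $\lceil nK+n/\theta\rceil$ BIC rounds.
\end{lemma}

\subsection{Sample Complexity Guarantee}
\begin{theorem}[Sample complexity from a baseline]\label{thm:margin}
Under Assumption~\ref{ass:baseline}, for every $n\geq1$,
\[
T_n\leq T_0+\left\lceil\frac{80}{\rho^2}\log\frac1d\right\rceil+\left\lceil\frac{33nK}{\rho}\right\rceil .
\]
Suppose also that, for some $D\geq1$, we have $\Prob(-x\leq\mu_i-\mu_q<0)\leq Dx$ for all $i$, $q\in\Delta_{-i}$, and $x>0$. Then
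\[
T_n\leq T_0+\cO\!\left(\frac D\rho\log^2\frac{2D}{\rho}\,\log\frac1d+\frac{nK}{\rho}\right).
\]
\end{theorem}
Hidden exploration alone would take about $n/d$ rounds. Theorem~\ref{thm:margin} makes the dependence on $d$ logarithmic and additive for all priors. For independent priors with positive variances, the greedy algorithm supplies the baseline under the pairwise non-dominance condition of \citet{ss}. If the marginals come from a fixed finite family, both $T_0$ and $\log(1/d)$ grow at most linearly in $K$ (Appendix~\ref{app:independent}).

\begin{remark}[Priors with a density]
The second bound applies when the joint density is at most $D$, or when the arms are independent with densities at most $D$. For log-concave priors it applies with $D=1/\sigma$, since a log-concave density on $\mathbb R$ with unit variance is at most one \citep{lv}. Its dependence on $1/\rho$ is optimal up to logarithms, because every prior has $T_n\geq n\sigma^2/(2\rho)$. To see this, follow \citet{ss} and let $Z=\mu_i-\mu_q$ attain $\rho$. If $N_i\in[n,T_n]$ counts the samples of arm $i$, then BIC implies $\E[ZN_i]\geq0$. Hence $T_n\rho\geq n\E[(-Z)_+]$, and so $2T_n\rho\geq n\E|Z|\geq n\sigma^2$.
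\end{remark}

\subsection{Proof Sketch}
By \eqref{eq:duality} and the two lemmas above, it is enough to lower bound the discounted values.
\begin{lemma}\label{lem:value}
Let $\rho>0$ and let $\lambda\geq0$ have entries summing to one. Then $V_r(\lambda)\geq\rho/(8K)$ for $r=\rho^2/80$. Under the density condition of Theorem~\ref{thm:margin}, $V_r(\lambda)\geq\rho/(16K)$ for $r=c_0\rho/(D\log^2(2D/\rho))$, where $c_0>0$ is universal.
\end{lemma}
The difficulty is that the score of an arm depends on the means of other arms. Estimating them to accuracy $\rho$ can cost $\rho^{-2}$ in score. Recovering this cost at rate $\rho$ would give a cubic bound.

We instead view $\lambda$ as a Markov chain on the arms, and play the position of the chain after a geometric number of steps. The scores along the chain telescope, and the expected score can be estimated from the very samples that this play produces. The problem becomes a one-armed bandit, whose discounted regret is $\cO(\sqrt r)$. Appendix~\ref{app:margin} contains the details.

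\section{ASE: How to Adapt to the Prior}\label{sec:ase}
Theorem~\ref{thm:margin} uses a single rate $r$. On a given prior, small margins may grow much faster than large ones, so no single rate is appropriate. The following quantity accounts for all rates:
\begin{equation}\label{eq:Lambda}
\Lambda_n=\max\left\{nK,\ \sup_{r>0}\ \sup_{\lambda\geq0:\,\ip\lambda c>0}\ \frac1r\log\left(1+\frac{nr\ip\lambda c}{V_r(\lambda)}\right)\right\}.
\end{equation}
A zero denominator gives $\Lambda_n=\infty$. The inner expression is the time at which an income that starts at $V_r(\lambda)$ and grows at rate $r$ has paid for the cost $n\ip\lambda c$. We have $K\leq\Lambda_1\leq\Lambda_n\leq n\Lambda_1$.

Algorithm~\ref{alg:ase} is defined when $\sigma>0$ and $\Lambda_1<\infty$. It uses the constant $a=\sigma^2/(6K\Lambda_1)$. The length of each of its phases is fixed in advance.

\begin{algorithm}[h]
\caption{ASE}\label{alg:ase}
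\small
\begin{algorithmic}[1]
\State Obtain a baseline $B$ with margin $d$ from Lemma~\ref{lem:seed} or Assumption~\ref{ass:baseline}\label{line:seed}\Comment{Initialization}
\State $k_0\gets\lceil\log_2\log(4/d)\rceil$
\For{$k=k_0,k_0-1,\dots,0$}\Comment{Annealing}
\State $r\gets2^k/\Lambda_1$, and let $\pi$ maximize the smallest entry of $v^r(\pi)$
\State $B\gets\textsc{Stagger}(B,d,\pi,r,0)$, then $d\gets(a/4)\exp(-2^{k+1})$
\EndFor
\State $r\gets1/\Lambda_n$, $\theta\gets n/(e\Lambda_n)$, and choose $\pi$ with $v^r(\pi)\geq\theta c$\label{line:policy}
\State $C\gets\textsc{Stagger}(B,d,\pi,r,\theta)$\label{line:last}
\State Apply Lemma~\ref{lem:hidden} to $C$ with parameter $\theta/4$\label{line:collect}\Comment{Sample collection}
\end{algorithmic}
\end{algorithm}

\paragraph{Initialization}
Staggering needs a baseline to cover its error. To create the first one, ASE takes a policy with positive discounted slack at a very large rate and rounds it to an exactly BIC algorithm. The resulting margin may be tiny, but it enters the running time only through $\log\log(1/d)$.

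\paragraph{Annealing}
A large rate makes staggering fast and yields a small margin. ASE halves the rate in each stage. The rate and $\log(1/d)$ then shrink together, so each stage lasts about $\Lambda_1$ rounds.

\paragraph{Sample collection}
A uniform margin is wasteful when the entries of $c$ differ in size. The last call to \textsc{Stagger} therefore targets a multiple of $c$, which is what hidden exploration consumes.

\section{Theoretical Guarantees}\label{sec:guarantees}
We now show that $\Lambda_n$ is the sample complexity up to logarithmic factors. Complete proofs are in Appendices~\ref{app:seed} and~\ref{app:main}.

\subsection{Main Result}
The initialization depends on how close the prior comes to exact ties, which we measure as follows. A history $h$ is a finite sequence of arm--reward pairs, and $L_h(\mu)=\prod_{(k,y)\in h}\mu_k^y(1-\mu_k)^{1-y}$ is its likelihood. Suppose $\Lambda_1<\infty$ and let $m=\lceil2\Lambda_1\rceil+1$. For each arm $i$, define the matrix
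\begin{equation}\label{eq:matrix}
M^i_{jh}=\E\bigl[(\mu_i-\mu_j)L_h(\mu)\bigr],\qquad j\neq i,\quad |h|<m .
\end{equation}
Let $\kappa$ be the least number that is at least $16$ and such that every nonzero minor of every $M^i$ has absolute value at least $1/\kappa$. It is always finite.

\begin{theorem}[Sample complexity of each prior]\label{thm:main}
For every prior and every $n\geq1$, we have $T_n\geq\Lambda_n/2$. If $\sigma>0$ and $\Lambda_1<\infty$, then ASE is BIC and samples every arm $n$ times within
\[
\cO\!\left(\Lambda_n\log\frac{\Lambda_1}{\sigma}+\Lambda_1\log\log\kappa\right)
\]
rounds. Under Assumption~\ref{ass:baseline}, the second term can be replaced by $T_0+\Lambda_1\log\log(4/d)$.
\end{theorem}
In particular, when $\sigma>0$, all arms can be sampled by a fixed deadline if and only if $\Lambda_1<\infty$.

The term in $\kappa$ is logarithmic in the description length of the prior. If the moments of degree at most $m$ have a common denominator $G$, then $\kappa\leq\max\{16,G^K\}$. A finitely supported prior written with $b$ bits has $G\leq2^{b(m+1)}$. A product of Beta priors with integer parameters at most $b$ has $G\leq((2b+m)!)^K$. In both cases,
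\[
\Lambda_n/2\ \leq\ T_n\ \leq\ \cO\bigl(\Lambda_n\log(b\Lambda_1/\sigma)\bigr).
\]
We do not know a comparably simple formula that is tight up to a constant factor.

\begin{remark}[The static lower bound]
Take $\lambda_{ij}=q_j$ in a single row $i$, and let $r\to0$ in \eqref{eq:Lambda}. This gives $\Lambda_n\geq n\E[\mu_q-\mu_i]/\E[(\mu_i-\mu_q)_+]$, which is essentially the ratio in the lower bound of \citet{ss}. That ratio treats the learner as if it already knew $\mu$. Positive rates add the cost of learning $\mu$.
\end{remark}

\begin{remark}[Two arms]
Let $K=2$ and $g=\E[\mu_1-\mu_2]>0$. Let $W_r=\max_\pi(1-\gamma)\sum_t\gamma^{t-1}\E[\mu_{\pi_t}-\mu_1]$ be the gain from learning in the ordinary discounted bandit problem. Then $V_r(\lambda)=(\lambda_{12}+\lambda_{21})W_r+\lambda_{12}g$, so
\[
\Lambda_n=\max\Bigl\{2n,\ \sup_{r>0}\tfrac1r\log(1+nrg/W_r)\Bigr\}.
\]
For independent arms, $W_r$ is attained by the index policy of \citet{gittins}.
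\end{remark}

\subsection{Proof Analysis}
For the lower bound, consider a BIC algorithm that finishes in $T$ rounds. The first $n$ samples of all arms contribute exactly $-nc$ to its total slack, so the other rounds contribute at least $nc$. Replaying a random round forever then gives $V_r(\lambda)\geq(n/T)e^{-rT}\ip\lambda c$, which forces $T\geq\Lambda_n/2$.

The upper bound reverses this argument. Duality turns the definition of $\Lambda_n$ into policies, and positive spread makes their slack strictly positive.
\begin{lemma}[Discounted policies]\label{lem:policies}
Let $\sigma>0$, $\Lambda_1<\infty$, and $r>0$.
\begin{itemize}
\item[(a)] Some policy satisfies $v^r(\pi)\geq(n/\Lambda_n)e^{-r\Lambda_n}c$.
\item[(b)] Some policy satisfies $v^r(\pi)\geq ae^{-2r\Lambda_1}$.
\end{itemize}
\end{lemma}
Part (b) drives the annealing loop. At a very large rate, it also yields the first baseline. The weights that the policy puts on histories lie in polyhedral cones, one for each arm, and they shrink by a factor $\gamma$ at each step. We decompose them into extreme rays and release the rays in order of decreasing size. Each ray is BIC, and it needs only histories that larger rays have already produced.
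\begin{lemma}[First baseline]\label{lem:seed}
If $\sigma>0$ and $\Lambda_1<\infty$, then Assumption~\ref{ass:baseline} holds with $T_0=2m+2=\cO(\Lambda_1)$ and $\log\log(4/d)=\cO(\log(\Lambda_1/\sigma)+\log\log\kappa)$.
\end{lemma}
Theorem~\ref{thm:main} follows by adding the lengths of the phases.

\section{Sample Complexity Lower Bound}\label{sec:lower}
Evaluating $\Lambda_n$ on one family of priors shows that Theorem~\ref{thm:margin} cannot be improved.
\begin{theorem}[Lower bound in terms of the margins]\label{thm:lower}
Let $K\geq2$, $0<\rho_0\leq1/512$, and $0<d\leq\rho_0^4/K^2$. There is an independent prior with $\rho\in[\rho_0,2\rho_0]$ and all variances at least $1/32$ that satisfies Assumption~\ref{ass:baseline} with margin $d$ and $T_0=\cO(\log(1/d))$, and for which, for every $n\geq1$,
\[
T_n=\Omega\!\left(\frac{nK}{\rho}+\frac1{\rho^2}\log\frac1d\right).
\]
\end{theorem}
\begin{remark}
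For $K=2$ and $d=\rho_0^4/4$, Theorems~\ref{thm:margin} and~\ref{thm:lower} give $T_1=\Theta(\rho^{-2}\log(1/\rho))$. The static ratio is at most $1/\rho$. Thus neither the linear lower bound nor the cubic upper bound of \citet{ss} has the right order on this prior.
\end{remark}
In the construction, arm $1$ is worthless with probability $\Theta(Kd)$. Outside that event, no other arm beats it by more than $\Theta(\rho)$, which gives the first term. For the second term, a state in which arm $2$ is slightly better is hard to tell from a likelier state in which it is slightly worse. At a rate of order $\rho^2$, testing between them does not pay. The discounted value then comes only from the rare event. The proof is in Appendix~\ref{app:lower}.

\appendix
\numberwithin{equation}{section}

\section{Additional Related Work}\label{app:related}
\paragraph{Structured models}
Initial exploration has been studied for combinatorial actions \citep{hu,sellke}, linear bandits \citep{sellke,schiffer}, and MDPs \citep{simchowitz}. These models induce particular correlations among actions. \citet{ksg} show that posterior sampling is BIC under correlated priors once suitable warm-up data are given.

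\paragraph{Other models of the agents}
\citet{rbr} drop the common prior and use the agents' uncertainty about their arrival times. \citet{ccs} consider notions of incentive compatibility beyond the Bayesian one. Our agents know their round, and the uncertainty about timing is created by the algorithm.

\paragraph{Classical tools}
The duality between growth rates and interest rates goes back to \citet{vn}. Reading the multipliers of incentive constraints as a Markov chain is familiar from the theory of correlated equilibria \citep{hs}. The weights in Appendix~\ref{app:weights} are the sequence form of a strategy \citep{vs}.

\section{Policies and Baselines}
\subsection{Realization Weights}\label{app:weights}
For a policy $\pi$, let $x(h,i)$ be the probability that, when fed the rewards in $h$, it plays the arms in $h$ and then arm $i$. These weights are nonnegative and satisfy
\begin{equation}\label{eq:flow}
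\sum_ix(\varnothing,i)=1,\qquad \sum_ix(h,i)=x(g,k)\quad\text{if $h$ extends $g$ by one pair }(k,y).
\end{equation}
Conversely, any such weights come from the policy that plays $i$ at $h$ with probability proportional to $x(h,i)$. Given $\mu$, the policy reaches $h$ and then plays $i$ with probability $x(h,i)L_h(\mu)$. Hence
\begin{equation}\label{eq:linear}
v(\pi_t)_{ij}=\sum_{|h|=t-1}x(h,i)\,\E\bigl[(\mu_i-\mu_j)L_h(\mu)\bigr].
\end{equation}
The weights form a convex set that is compact in the product topology. The series defining $v^r$ converges uniformly, so $v^r$ is linear and continuous in $x$. Its image is therefore compact and convex.

\subsection{Independent Priors}\label{app:independent}
Let the arms be independent with means $\bar\mu_i$ and variances at least $s^2>0$. Assume pairwise non-dominance, that is, $\Prob(\mu_i<\bar\mu_j)>0$ for $i\neq j$. After $N$ zero rewards, the posterior mean of arm $i$ decreases to the bottom of its support as $N\to\infty$. Fix $N\geq1$ such that it is below $\min_{j\neq i}\bar\mu_j$ for every $i$. We show that Assumption~\ref{ass:baseline} holds with
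\[
T_0=KN,\qquad d=ps^2/K,\qquad\text{where }p=\prod_i(1-\bar\mu_i)^N .
\]
Run the greedy algorithm with fixed tie-breaking. On the path where all rewards are zero, it samples no arm more than $N$ times while another arm is unsampled. So it first samples arm $i$ in a fixed round $t_i\leq KN$. Consider the event that the first $t_i-1$ rewards are zero and the next is one. By Jensen's inequality, it has probability at least $p\bar\mu_i$. On this event, arm $i$ has posterior mean $\bar\mu_i+\Var(\mu_i)/\bar\mu_i$, and the other posterior means are at most $\bar\mu_i$. By \eqref{eq:greedy}, the greedy arm after round $t_i$ has nonnegative slack, and its slack in row $i$ is at least $ps^2$. Choosing $i$ uniformly gives the baseline.

\section{Analysis of Staggered Execution}\label{app:margin}
\subsection{Incentive Compatibility}
\begin{proof}[Proof of Lemma~\ref{lem:stagger}]
Number the rounds $1,\dots,S$. In round $t$, a selected policy $\pi'$ is at its $u$-th step exactly when $N=S-t+u$, where $1\leq u\leq t$. The selection and $N$ are independent of $\mu$ and $B$, and $\pi'$ uses only fresh rewards. Given that $\pi'$ is selected, its steps therefore contribute
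\begin{equation}\label{eq:stagger}
\sum_{u=1}^t(1-\gamma)\gamma^{S-t+u-1}v(\pi'_u)\ \geq\ \gamma^{S-t}\bigl(v^r(\pi')-\gamma^t\bigr)\ \geq\ \gamma^{S-t}v^r(\pi')-d
\end{equation}
to the slack of round $t$. Here we used $v\leq1$ and $\gamma^S\leq d$. The discounted slacks of the constant policies sum to $-c$. A policy is selected with probability $(1+\theta K)/4\leq1/2$, and $B$ is recommended whenever no policy is running. Hence
\[
v(A_t)\geq\frac d2+\frac{\gamma^{S-t}}4\bigl(v^r(\pi)-\theta c\bigr)-\frac d2\geq0 .
\]
Finally, \eqref{eq:stagger} at $t=S$ gives $v(C)\geq(v^r(\pi)-d)/4+3d/4\geq v^r(\pi)/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Let $S=\lceil nK+n/\theta\rceil$. Assign $n$ of the $S$ rounds to each arm, uniformly at random and without overlap. In each remaining round, recommend $C$ with probability $\alpha=n/(\theta(S-nK))\leq1$, and an arm of largest prior mean otherwise. The latter has nonnegative slack. Every round then has slack at least $-(n/S)c+(1-nK/S)\alpha\theta c=0$.
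\end{proof}

\subsection{Discounted Values}
\begin{proof}[Proof of Lemma~\ref{lem:value}]
Let row $i$ of $\lambda$ have the largest sum $s$, so $s\geq1/K$. Define a stochastic matrix $P$ by $P_{kj}=\lambda_{kj}/s$ for $j\neq k$, with the remaining mass on the diagonal. Then $P_{ii}=0$. Given $\mu$, an arm drawn from a distribution $w$ has expected score $s(\mu_w-\mu_{wP})$. In particular, a stationary distribution of $P$ has score zero.

Let $e_i$ be the point mass at $i$, and set
\[
q=\sum_{l\geq1}2^{-l}e_iP^l,\qquad w=\frac{e_i+q}2,\qquad Z=\mu_i-\mu_q .
\]
Then $wP=q$, so $w$ has expected score $sZ/2$. Since $P_{ii}=0$, we have $q_i\leq1/2$. Moreover, $Z=(1-q_i)(\mu_i-\mu_{q'})$ for some $q'\in\Delta_{-i}$. It follows that $\E[Z_+]\geq\rho/2$.

Consider the following policy. In each round, it draws a fair sign, and plays $i$ if the sign is positive and an arm from $q$ otherwise. Let $Y_t\in[-1,1]$ be the reward times the sign, and let $X_t=Y_1+\dots+Y_t$. Given $\mu$, the $Y_t$ are i.i.d.\ with mean $Z/2$. After a stopping time $\tau$, the policy draws its arms from a stationary distribution of $P$ forever. Thus
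\begin{equation}\label{eq:onearm}
V_r(\lambda)\geq\frac s2\,\E\bigl[Z(1-\gamma^\tau)\bigr],
\qquad
\ind{\tau=\infty}\leq1-\gamma^\tau\leq\min\{1,r\tau\}.
\end{equation}

\emph{General priors.} Let $\tau$ be the first time that $X_t\leq-u$, where $u=4/\rho$. If $Z<0$, Wald's identity gives $|Z|\,\E[\tau\mid\mu]\leq2(u+1)$. If $Z>0$, Hoeffding's lemma gives $\E[e^{-ZY_t}\mid\mu]\leq1$, and Ville's inequality gives $\Prob(\tau<\infty\mid\mu)\leq e^{-uZ}$. Since $Ze^{-uZ}\leq1/(eu)$ and $r=\rho^2/80$,
\[
\E\bigl[Z(1-\gamma^\tau)\bigr]\geq\frac\rho2-\frac1{eu}-2r(u+1)\geq\frac\rho2-\frac\rho8-\frac\rho8=\frac\rho4 .
\]
With \eqref{eq:onearm}, this proves the first claim.

\emph{Priors with a density.} Let $\tau$ be the first time that $X_t\leq-u_t$, where $u_t=\sqrt{2t\log(4t^2)}$. If $Z\geq0$, Hoeffding's inequality gives $\Prob(\tau<\infty\mid\mu)\leq\sum_t1/(4t^2)\leq1/2$. These states contribute at least $\rho/4$ to the expectation in \eqref{eq:onearm}.

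If $Z=-z<0$, then $u_t\leq tz/4$ for all $t$ above a threshold of order $z^{-2}\log(e/z)$. For these $t$, $\Prob(\tau>t\mid\mu)\leq e^{-tz^2/32}$. So $\E[\tau\mid\mu]=\cO(z^{-2}\log(e/z))$, and the loss in this state is $\cO(\min\{z,rz^{-1}\log(e/z)\})$.

Since $q_i\leq1/2$, we have $\Prob(-x\leq Z<0)\leq2Dx$. States with $z\leq\sqrt r$ therefore lose $\cO(Dr)$ in total. Each of the $\cO(\log(1/r))$ dyadic ranges of $z$ between $\sqrt r$ and $1$ loses $\cO(Dr\log(1/r))$. The total loss is $\cO(Dr\log^2(1/r))=\cO(\rho c_0\log^2(1/c_0))$, which is at most $\rho/8$ for small enough $c_0$. Then \eqref{eq:onearm} gives $V_r(\lambda)\geq\rho/(16K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:margin}}
Let $r=\rho^2/80$. By Lemma~\ref{lem:value} and \eqref{eq:duality}, some policy has $v^r(\pi)\geq\rho/(8K)$. After the first $T_0$ rounds, apply Lemma~\ref{lem:stagger} with $\theta=0$. In $\lceil r^{-1}\log(1/d)\rceil$ rounds, it returns $C$ with $v(C)\geq\rho/(32K)$. Since $c\leq1$, Lemma~\ref{lem:hidden} applies with parameter $\rho/(32K)$ and takes at most $\lceil33nK/\rho\rceil$ rounds. The second bound follows in the same way from the second part of Lemma~\ref{lem:value}.\qed

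\section{Analysis of the Initialization}\label{app:seed}
\subsection{Policies with Positive Discounted Slack}
\begin{proof}[Proof of Lemma~\ref{lem:policies}]
(a) If $\ip\lambda c>0$, then \eqref{eq:Lambda} and $e^x-1\leq xe^x$ give
\[
V_r(\lambda)\geq\frac{nr\ip\lambda c}{e^{r\Lambda_n}-1}\geq\frac n{\Lambda_n}e^{-r\Lambda_n}\ip\lambda c .
\]
If $\ip\lambda c\leq0$, the final bound holds because $V_r(\lambda)\geq0$. Now apply \eqref{eq:duality}.

(b) For each $i$, let $q^i\in\Delta_{-i}$ minimize $\Var(\mu_i-\mu_q)$, and put $Z_i=\mu_i-\mu_{q^i}$. Moving $q^i$ toward an arm $j\neq i$ cannot decrease the variance, so
\[
\Cov(\mu_i-\mu_j,Z_i)\geq\Var(Z_i)\geq\sigma^2 .
\]
Define a policy $\pi'$ as follows. It draws $i$ uniformly and tosses a fair coin. In round one, it samples arm $i$ on heads and an arm from $q^i$ on tails. It records a success if it sees heads and reward one, or tails and reward zero. Given $\mu$ and $i$, a success has probability $(1+Z_i)/2$. From round two on, it plays $i$ after a success and a greedy arm otherwise.

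Let $p_i=\E[(1+Z_i)/2]$, and let $w_i$ be the probability that the first arm is $i$. The first arm is independent of $\mu$. By \eqref{eq:greedy},
\[
v^r(\pi')_{ij}\geq-(1-\gamma)w_ic_{ij}+\frac\gamma K\,\E\Bigl[(\mu_i-\mu_j)\frac{1+Z_i}2\Bigr]
\geq\frac{\gamma\sigma^2}{2K}-\beta_ic_{ij},
\]
where $\beta_i=(1-\gamma)w_i+\gamma p_i/K\in[0,1]$.

Let $\theta=e^{-r\Lambda_1}/\Lambda_1\leq1/K$. Give weight $1$ to the policy from (a) with $n=1$, weight $\theta$ to $\pi'$, and weight $\theta(1-\beta_i)$ to each constant policy $i$. The multiples of $c$ cancel, so the weighted sum of discounted slacks is at least $\theta\gamma\sigma^2/(2K)$. The weights sum to at most $3$. The normalized mixture therefore has discounted slack at least $\theta\gamma\sigma^2/(6K)\geq ae^{-2r\Lambda_1}$.
\end{proof}

\subsection{Rounding to an Exactly BIC Algorithm}
\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Let $H\leq(2K)^m$ be the number of histories of length less than $m$. Set
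\[
Q=H\,K!\,\kappa,\qquad\gamma=\min\{a/2,(2Q)^{-2}\},\qquad T_0=2m+2 .
\]
Take the policy from Lemma~\ref{lem:policies}(b) at $r=\log(1/\gamma)$. Its discounted slack is at least $a\gamma^{m-1}\geq2\gamma^m$, and the rounds after $m$ contribute at most $\gamma^m$. Let $x$ be its realization weights, and put $w_i(h)=\gamma^{|h|}x(h,i)\in[0,1]$ for $|h|<m$. By \eqref{eq:matrix}, \eqref{eq:flow}, and \eqref{eq:linear},
\begin{equation}\label{eq:w}
M^iw_i\geq\gamma^m,\qquad\sum_iw_i(\varnothing)=1,\qquad\sum_iw_i(h)=\gamma w_k(g)\quad\text{if $h$ extends $g$ by $(k,y)$}.
\end{equation}

\emph{Step 1: removing small weights.} The vector $w_i$ lies in the pointed polyhedral cone $\mathcal C_i=\{z\in\mathbb R^H:z\geq0,\ M^iz\geq0\}$. By Carath\'eodory's theorem, it is a sum of at most $H$ vectors on extreme rays of $\mathcal C_i$.

Consider such a vector with $s\geq2$ nonzero entries. Its tight constraints have rank $H-1$. So its restriction to its support spans the kernel of an $(s-1)\times s$ submatrix of $M^i$ of full row rank, and $s\leq K$. By Cramer's rule, its nonzero entries are proportional to absolute values of nonzero minors of $M^i$. These lie in $[1/\kappa,K!]$. Thus any two nonzero entries differ by a factor of at most $K!\,\kappa$, which also holds for $s=1$.

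Let $\xi_t=(2\gamma Q)^t\leq\gamma^{t/2}$ for $t\geq0$. Let $z_i^t$ be the sum of those vectors in the decomposition of $w_i$ whose largest entry is at least $\xi_t/H$. Then
\begin{equation}\label{eq:round}
z_i^t\in\mathcal C_i,\qquad0\leq w_i-z_i^t\leq\xi_t,\qquad z_i^t(h)>0\ \Longrightarrow\ w_i(h)\geq\xi_t/Q .
\end{equation}

\emph{Step 2: the algorithm.} The algorithm keeps a stored history, initially empty. We define numbers $f_t(h)\geq0$ such that, given $\mu$, the stored history at the start of round $t$ is $h$ with probability $f_t(h)L_h(\mu)$. Initially $f_1(\varnothing)=1$ and all other values are zero. Put $z_i^t(h)=0$ for $|h|=m$.

Suppose $h$ is stored in round $t\leq T_0$. With probability $z_i^t(h)/(T_0f_t(h))$, the algorithm recommends $i$ and appends the resulting pair to $h$. With the remaining probability, it recommends a greedy arm and keeps $h$. If $h$ extends $g$ by $(k,y)$, this gives
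\begin{equation}\label{eq:f}
f_{t+1}(h)=f_t(h)-\frac1{T_0}\sum_iz_i^t(h)+\frac1{T_0}z_k^t(g).
\end{equation}
For $h=\varnothing$, the last term is absent.

We verify by induction on $t$ that these probabilities are valid, that is, $\sum_iz_i^t(h)\leq T_0f_t(h)$. For $h=\varnothing$, the left side is at most one and $T_0f_t(\varnothing)\geq T_0-(t-1)\geq1$. Now let $h$ extend $g$ by $(k,y)$, and suppose $z_i^t(h)>0$ for some $i$. By \eqref{eq:w} and \eqref{eq:round},
\[
w_k(g)\geq w_i(h)/\gamma\geq\xi_t/(\gamma Q)=2\xi_{t-1}.
\]
Since $w_k(g)\leq1=\xi_0$, this forces $t\geq2$. By the induction hypothesis and \eqref{eq:f},
\[
T_0f_t(h)\geq z_k^{t-1}(g)\geq w_k(g)-\xi_{t-1}\geq\frac{w_k(g)}2\geq\gamma w_k(g)=\sum_iw_i(h)\geq\sum_iz_i^t(h).
\]

\emph{Step 3: the margin.} By \eqref{eq:greedy} and \eqref{eq:round}, row $i$ of $v(A_t)$ is at least $M^iz_i^t/T_0\geq0$. So the algorithm is BIC. In the last round, $\xi_{T_0}\leq\gamma^{m+1}$. The entries of $M^i$ lie in $[-1,1]$, so $M^iz_i^{T_0}\geq\gamma^m-H\gamma^{m+1}\geq\gamma^m/2$. Hence $A_{T_0}$ is a baseline with margin $d=\gamma^m/(2T_0)$. Finally,
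\[
\log(4/d)\leq m\bigl(\log(2/a)+2\log(2Q)\bigr)+\log(8T_0),
\qquad
\log Q\leq m\log(2K)+K\log K+\log\kappa .
\]
Since $m$ and $K$ are $\cO(\Lambda_1)$, taking logarithms proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\paragraph{Lower bound}
Suppose $T=T_n<\infty$, and fix a BIC algorithm that attains it. Clearly $T\geq nK$. Call a round \emph{required} if it is one of the first $n$ rounds in which its arm is played. Each arm has exactly $n$ required rounds, almost surely. Therefore
\[
\sum_{t=1}^T\E\bigl[(\mu_i-\mu_j)\ind{A_t=i,\ t\text{ is not required}}\bigr]=\sum_{t=1}^Tv(A_t)_{ij}+nc_{ij}\geq nc_{ij}.
\]
After round $T$, draw $U$ uniformly from $[T]$. Let $C=A_U$ if round $U$ is not required, and let $C$ be greedy otherwise. By \eqref{eq:greedy}, $v(C)\geq nc/T$.

The policy that follows the algorithm for $T$ rounds and then plays $C$ forever has discounted slack at least $e^{-rT}nc/T$. Whenever $\ip\lambda c>0$, we thus have $V_r(\lambda)>0$ and
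\[
1+\frac{nr\ip\lambda c}{V_r(\lambda)}\leq1+rTe^{rT}\leq e^{2rT}.
\]
Hence $\Lambda_n\leq2T$.

\paragraph{Upper bound}
By Lemma~\ref{lem:policies}(b), the policy in stage $k$ has discounted slack at least $a\exp(-2^{k+1})$. By Lemma~\ref{lem:stagger} and induction, every stage is BIC and returns a baseline with the margin recorded by ASE.

Stage $k_0$ lasts at most $\lceil\Lambda_1\rceil$ rounds, since $2^{k_0}\geq\log(1/d)$ for the initial $d$. A stage $k<k_0$ lasts
\[
\Bigl\lceil2^{-k}\Lambda_1\bigl(2^{k+2}+\log(4/a)\bigr)\Bigr\rceil\leq5\Lambda_1+2^{-k}\Lambda_1\log(4/a)
\]
rounds. The loop thus takes at most $5(k_0+1)\Lambda_1+2\Lambda_1\log(4/a)$ rounds and ends with margin $ae^{-2}/4$.

The policy in Line~\ref{line:policy} exists by Lemma~\ref{lem:policies}(a), and $\theta\leq1/K$ because $\Lambda_n\geq nK$. Line~\ref{line:last} is therefore BIC, lasts $\lceil\Lambda_n(2+\log(4/a))\rceil$ rounds, and returns $C$ with $v(C)\geq\theta c/4$. By Lemma~\ref{lem:hidden}, Line~\ref{line:collect} collects the samples in $\lceil nK+4e\Lambda_n\rceil\leq13\Lambda_n$ BIC rounds.

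Since $\log(4/a)=\cO(\log(\Lambda_1/\sigma))$, the total number of rounds is
\[
T_0+\cO\bigl(\Lambda_1\log\log(4/d)+\Lambda_n\log(\Lambda_1/\sigma)\bigr),
\]
where $T_0$ and $d$ refer to Line~\ref{line:seed}. This is the bound under Assumption~\ref{ass:baseline}. Substituting Lemma~\ref{lem:seed} gives the bound without it.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\epsilon=32\rho_0\leq1/16$ and $p=32Kd\leq\rho_0$. The arms are independent. The mean $\mu_1$ takes the values $0,\frac12,1$ with probabilities $p,\frac12-p,\frac12$. For $i\geq2$, the mean $\mu_i$ takes the values $0,\frac12-\epsilon,\frac12+\epsilon$ with probabilities $\frac12,\frac7{16},\frac1{16}$.

Then $\E[\mu_1]\geq1/2$, and the other arms have prior mean $\bar\mu=1/4-3\epsilon/8\in[1/5,1/4]$. So $c_{i1}\geq1/4$ for $i\geq2$. Each marginal splits into two halves at distance at least $7/16$, so every variance is at least $(7/16)^2/4\geq1/32$.

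\paragraph{The persuasion margin}
Let $i\geq2$ and $q\in\Delta_{-i}$. Given $\mu_i$ and the event $\{\mu_1\leq1/2\}$, the expectation of $\mu_q$ is at most $1/2$. Jensen's inequality gives $\E[(\mu_i-\mu_q)_+]\geq\frac12\E[(\mu_i-\frac12)_+]=\rho_0$. For $i=1$, the same expectation is at least $1/4$. Also, $\E[(\mu_2-\mu_1)_+]\leq\rho_0+p$. Hence $\rho\in[\rho_0,2\rho_0]$.

\paragraph{The baseline}
Recommend arm $1$ for $N=\lceil\log_2(4/p)\rceil$ rounds, and let $F$ be the event that all these rewards are zero. Then $p\leq\Prob(F)\leq1/2$ and $\E[\mu_1\mid F]\leq2^{-N}/(2p)\leq1/8$. In round $N+1$, recommend a uniformly random arm $i\geq2$ on $F$, and arm $1$ otherwise. This choice is greedy, so all $T_0=N+1$ rounds are BIC.

Let $B$ be the greedy arm after these rounds. Outside $F$, arm $1$ leads by at least $1/4$, so $v(B)_{1j}\geq1/8$. Now fix $i\geq2$. With probability at least $p\bar\mu/K$, the event $F$ occurs and arm $i$ is sampled with reward one. Arm $i$ then leads by $\Var(\mu_i)/\bar\mu$. By \eqref{eq:greedy}, $v(B)_{ij}\geq p/(32K)=d$.

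\paragraph{The first term}
Let $\lambda_{i1}=1$ for all $i\geq2$, with all other entries zero. Every score is at most $\epsilon$ unless $\mu_1=0$. So $V_r(\lambda)\leq\epsilon+p\leq33\rho_0$ for all $r$. Letting $r\to0$ in \eqref{eq:Lambda} gives $\Lambda_n\geq n(K-1)/(132\rho_0)$.

\paragraph{The second term}
Let $\lambda_{21}=1$ be the only nonzero entry, and let $r=10\epsilon^2$. Fix a policy $\pi$. Let $\Prob_\pm$ be the law of its run given $\mu_1=1/2$ and $\mu_2=1/2\pm\epsilon$, and set
\[
\phi_\pm=(1-\gamma)\sum_{t\geq1}\gamma^{t-1}\Prob_\pm(\pi_t=2).
\]
All other states with $\mu_1\neq0$ have $\mu_2\leq\mu_1$. Hence
\begin{equation}\label{eq:twopoint}
v^r(\pi)_{21}\leq p+\Bigl(\frac12-p\Bigr)\frac\epsilon{16}\,(\phi_+-7\phi_-).
\end{equation}

We claim that $\phi_+\leq4\phi_-$. Let $\ell_t$ be the likelihood ratio of $\Prob_+$ to $\Prob_-$ for the history before round $t$, and let $\psi(\ell)=\ell-1-\log\ell\geq0$. One sample of arm $2$ has relative entropy
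\[
I=2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\leq\frac{8\epsilon^2}{1-2\epsilon}\leq r .
\]
Since $\E_-[\ell_t]=1$, the chain rule gives $\E_-[\psi(\ell_t)]=I\sum_{s<t}\Prob_-(\pi_s=2)$. Moreover, $\ell\leq2+2\psi(\ell)$, because $2\log\ell\leq\ell$. Therefore
\[
\phi_+=(1-\gamma)\sum_t\gamma^{t-1}\E_-\bigl[\ell_t\ind{\pi_t=2}\bigr]
\leq2\phi_-+2(1-\gamma)\sum_t\gamma^{t-1}\E_-[\psi(\ell_t)]
=\Bigl(2+\frac{2I\gamma}{1-\gamma}\Bigr)\phi_- .
\]
As $\gamma/(1-\gamma)\leq1/r$, the claim follows.

By \eqref{eq:twopoint}, $V_r(\lambda)\leq p$. Also, $r/(4p)=80\rho_0^2/(Kd)\geq d^{-1/2}$, since $\sqrt d\leq\rho_0^2/K$. Thus
\[
\Lambda_n\geq\frac1r\log\Bigl(1+\frac r{4p}\Bigr)\geq\frac1{2r}\log\frac1d=\Omega\Bigl(\frac1{\rho^2}\log\frac1d\Bigr).
\]
The two bounds on $\Lambda_n$, together with $T_n\geq\Lambda_n/2$, prove the theorem.\qed

\end{document}
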